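\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\def\C{{\mathbb C}}
\def\PP{{\mathbb P}}
\def\LL{{\mathcal L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{A-Stability and Arbitrary Order of Physics-Informed\\
Random Projection Neural Networks for ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear stability of physics-informed random projection neural networks (PI-RPNNs) whose hyperparameters are positive and independent of the stiffness. Fabiani, Bollt, Siettos and Yannacopoulos proved stability for each real negative eigenvalue in the limit of infinitely flat kernels. We prove that their scheme, with $M$ collocation points and $N>M$ neurons, is A-stable on a whole range of shape and regularization parameters. This holds almost surely if $M\le30$, and with probability at least $1-e^{-N/9}$ in general. On further ranges the same scheme is A($\alpha$)-stable and converges with any prescribed odd order $p\le M$, but A-stability can fail. We then add to each neuron its mirror image. With sufficiently many Gauss points, the resulting scheme is A-stable for every draw, every shape parameter and every regularization parameter, and it attains arbitrarily high order. Non-normal dissipative systems are also treated.
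\end{abstract}

\section{Introduction}
Neural networks have served as trial functions for differential equations since the 1990s \cite{LLF}, and physics-informed neural networks \cite{RPK} have made residual minimization a common way of training them. In a random projection neural network (RPNN) the hidden parameters are sampled and only the output weights are trained. Applied step by step in time, physics-informed RPNNs (PI-RPNNs) with Gaussian kernels can compete with established stiff solvers \cite{FGRS}.

Their stability theory was initiated by Fabiani, Bollt, Siettos and Yannacopoulos \cite{FBSY}. Let $S(z)$, $z=\lambda h$, be the amplification factor of a step of size $h$ for $u'=\lambda u$. Let $\epsilon$ be the scaled shape parameter of the kernels and $\delta$ the regularization parameter. The main theorem of \cite{FBSY} (Thm.~3.1) gives
\begin{equation}\label{eq:old}
\Big|\lim_{\delta\to0}\lim_{\epsilon\to0}S(z)\Big|<1\qquad\text{for each real }z<0 .
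\end{equation}
The shape parameter is allowed to depend on $\lambda$, the local error is shown to be $o(h)$, and A-stability is reported on the basis of simulations \cite[Remark 3]{FBSY}. We know of no later improvement of this theorem.

Three issues remain. First, $S$ is not holomorphic, so complex $z$ cannot be reached by the usual maximum principle. Second, the limit in \eqref{eq:old} is not uniform in $z$. The effective regularization of a stiff mode is $\delta/|z|^2$, so for fixed $\epsilon,\delta>0$ the stiffest modes are not described by \eqref{eq:old}. Third, in that limit the network collapses to an affine function of time, which gives a first-order method.

This work addresses all three. For the scheme of \cite{FBSY}, Theorem \ref{thm:main} proves A-stability with $\lambda$-independent parameters when $\epsilon^2\ll\delta\ll1$, outside an event of zero or exponentially small probability. It also proves A($\alpha$)-stability when $\epsilon^{2k+2}\ll\delta\ll\epsilon^{2k}$, where order $2k+1$ is attained (Theorem \ref{thm:order}). For odd $k$, A-stability fails. This obstruction disappears when the network and the nodes are symmetric under time reversal. For that scheme, Theorem \ref{thm:mirror} proves A-stability for every draw, with no smallness assumption on $\epsilon$ or $\delta$.

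Several ingredients have a history. Flat kernels are known to produce polynomial interpolants \cite{DF}, and polynomial least-squares fits when the regularization is scaled with the shape parameter \cite{BATU}. Proposition \ref{prop:flat} is a random-feature version of this fact. Polynomial least-squares time stepping is studied in \cite{ZL,SERR,BIW}. In \cite{BIW}, and for fixed feature maps in \cite{MARM}, a Runge--Kutta method is obtained by leaving the Jacobian of the vector field out of the optimality conditions. Here, as in \cite{FBSY}, the residual is minimized exactly. The stability function of classical collocation, and the role of symmetric nodes, go back to Wright \cite{Wright}; see also \cite{DL}. Our formula \eqref{eq:Sp} is an analogue of the representation of minimal residual iterates as averages of Galerkin iterates \cite{EE}.

The paper is organized as follows. Section \ref{sec:flat} defines the schemes and describes their flat limits. Section \ref{sec:stab} treats scalar stability, then convergence, then systems. Section \ref{sec:ex} gives two examples showing that restrictions in Theorem \ref{thm:main} are needed.

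\section{RPNNs with flat kernels as polynomial approximators}\label{sec:flat}
Consider the problem $y'=f(t,y)$, $y(t_0)=y_0$. On a step $[t_{\ell-1},t_{\ell-1}+h]$ we use the variable $s=(t-t_{\ell-1})/h\in[0,1]$ and the network
\begin{equation}\label{eq:net}
u(s)=u_0+\sum_jw_j\chi_j(s),\qquad
\chi_j(s)=s\,e^{-\epsilon\theta_j(s-\xi_j)^2},\quad \xi_j=\frac jN,\quad j=1,\dots,N .
\end{equation}
Here $\epsilon=a_Uh^2>0$. The $\theta_j$ are independent and uniform on $[0,1]$, and are drawn once. The weights minimize
\begin{equation}\label{eq:loss}
\LL(u)=\|u'-hf(t_{\ell-1}+hs,u)\|_M^2+\delta|w|^2,\qquad
\|v\|_M^2=\sum_{i=1}^M\omega_i|v(\zeta_i)|^2 ,
\end{equation}
where $|\cdot|$ is the Euclidean norm and $\delta>0$. A network is always understood together with its weights. The value $u(1)$ starts the next step. We consider two schemes.
\begin{itemize}
\item The \emph{standard scheme} has $\zeta_i=i/M$ and $\omega_i=1/M$. It is the scheme of \cite{FBSY}, where the weights are $w/h$ and the regularization parameter is $M\delta$.
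\item The \emph{mirrored scheme} has the $N$ additional neurons $\chi_{N+j}(s)=\chi_j(1-s)-\chi_j(1)$, and $(\zeta_i,\omega_i)$ is the Gauss--Legendre rule on $[0,1]$.
\end{itemize}
We write $\PP_p$ for the polynomials of degree at most $p$, and $\|\cdot\|_\infty$ for the maximum norm on $[0,1]$.

In both schemes, the coefficient of $\epsilon^m$ in each neuron belongs to $\PP_{2m+1}$. Hence, for each $r$ and as $\epsilon\to0$,
\begin{equation}\label{eq:taylor}
\chi_j(s)=\sum_{n=1}^r\epsilon^{\lfloor n/2\rfloor}T_{nj}(\epsilon)s^n
+O\big(\epsilon^{\lfloor (r+1)/2\rfloor}\big)\quad\text{in }C^1[0,1],
\end{equation}
where the sum is the Taylor polynomial and $T_{nj}$ is real and analytic in $\epsilon$. For $j\le N$,
\[
T_{2m+1,j}(0)=\frac{(-\theta_j)^m}{m!},\qquad
T_{2m,j}(0)=-2m\,\xi_j\frac{(-\theta_j)^m}{m!}.
\]
Let $T_{[r]}$ consist of the first $r$ rows of $T$. We call $\theta$ \emph{generic} if $T_{[r]}(0)$ has rank $r$ for all $r\le N$. For such $\theta$, small $\epsilon$ and $p=2k+1\le N$, define
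\[
W_pa=T_{[p]}(\epsilon)^\dagger\diag\big(\epsilon^{-\lfloor n/2\rfloor}\big)_{n=1}^p\,a,\qquad a\in\C^p .
\]
The pseudoinverse stays bounded, so \eqref{eq:taylor} gives, in $C^1[0,1]$,
\begin{equation}\label{eq:W}
\sum_j(W_pa)_j\chi_j=\sum_{n=1}^pa_ns^n+O\big(\epsilon^{k+1}|W_pa|\big),\qquad
|W_pa|\le C\max_n\epsilon^{-\lfloor n/2\rfloor}|a_n|\le C\epsilon^{-k}|a| .
\end{equation}

\begin{proposition}\label{prop:flat}
Almost every $\theta$ is generic. Let $\theta$ be generic and $p=2k+1\le N$, and consider a sequence of parameters with
\[
\epsilon\to0,\qquad \delta\epsilon^{-2k}\to0,\qquad \epsilon^{k+1}\delta^{-1/2}\to\gamma<\infty .
\]
Eventually there are linear coordinates $(a,b)\in\C^p\times\ker T_{[p]}(0)$ for $w$, defined by real matrices, in which
\[
\sum_jw_j\chi_j\to\sum_{n=1}^pa_ns^n+\gamma Lb\ \text{ in }C^1[0,1],\qquad \delta|w|^2\to|b|^2 .
\]
Here $Lb=(T(0)b)_{p+1}s^{p+1}+(T(0)b)_{p+2}s^{p+2}$.
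\end{proposition}

\begin{proof}
The leading $r\times r$ minor of $T(0)$ is a polynomial in $\theta$. The coefficient of $\prod_{j\le r}\theta_j^{\lfloor j/2\rfloor}$ in it comes from the diagonal blocks with indices $\{1\},\{2,3\},\{4,5\},\dots$. It is a nonzero multiple of $\prod_{3\le2m+1\le r}(\xi_{2m}-\xi_{2m+1})$, with a further factor $\xi_r$ if $r$ is even. So the minor vanishes only on a null set.

Let $\Pi(\epsilon)$ be the orthogonal projector onto $\ker T_{[p]}(\epsilon)$, which is continuous at $\epsilon=0$. Put
\[
w=W_pa+\delta^{-1/2}\Pi(\epsilon)b .
\]
The two terms are orthogonal, and $(a,b)\mapsto w$ is bijective for small $\epsilon$. By \eqref{eq:W}, the first term contributes $\sum a_ns^n+O(\epsilon|a|)$ to the network and $O(\delta\epsilon^{-2k}|a|^2)$ to the penalty. By \eqref{eq:taylor} with $r=p+2$, the contributions of the second term tend to $\gamma Lb$ and $|b|^2$.
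\end{proof}

For linear equations the loss is quadratic, and in these coordinates its coefficients converge. Whenever the limiting quadratic part is positive definite, the minimizers converge as well. This is how the proposition will be used, componentwise in the case of systems. The case $\gamma=0$ arises when $\eta\to0$ in the parameter range
\begin{equation}\label{eq:window}
\eta^{-1}\epsilon^{2k+2}\le\delta\le\eta\,\epsilon^{2k},
\end{equation}
which is nonempty exactly when $\epsilon\le\eta$.

\section{Linear stability analysis of PI-RPNNs}\label{sec:stab}
For $y'=Ay$ and $Z=hA$, a step has the form $u(1)=S(Z)u_0$. For complex data we use complex weights, which amounts to applying the real scheme to the real and imaginary parts.

We first study the scheme obtained when $\gamma=0$. It minimizes $\|u'-Zu\|_M$ over polynomials of degree at most $p$ with $u(0)=u_0$, and we write $u(1)=S_p(Z)u_0$. Let $\pi_0,\dots,\pi_M$ be the monic orthogonal polynomials for $\|\cdot\|_M$, where $\pi_M=\prod_i(s-\zeta_i)$. For invertible $Z$, the polynomial solution of $U'-ZU=\pi_nI$ is
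\[
U_n(s)=-\sum_{j=0}^n\pi_n^{(j)}(s)Z^{-j-1}.
\]
In the scalar case, $R_n(z)=U_n(1)/U_n(0)$ is the stability function of collocation at the zeros of $\pi_n$ \cite{Wright}, and $R_0=1$. For $n<M$ we set $\hat\pi_n=\pi_n/\|\pi_n\|_M$ and $\hat U_n=U_n/\|\pi_n\|_M$.

\begin{proposition}\label{prop:poly}
Let $1\le p<M$ and let $Z$ be invertible. Then
\begin{equation}\label{eq:Sp}
S_p(Z)=\sum_{n=0}^p\hat U_n(1)\hat U_n(0)^*\,\Gamma^{-1},\qquad
\Gamma=\sum_{n=0}^p\hat U_n(0)\hat U_n(0)^* .
\end{equation}
If $R_n(Z)$ is defined and $\|R_n(Z)\|_2\le1$ for all $n\le p$, then $S_p(Z)$ has spectral radius less than one. This hypothesis holds when $Z+Z^*\le0$, for the Gauss nodes with any $p<M$ and for the standard nodes with $p=1$.
\end{proposition}

\begin{proof}
Every polynomial of degree at most $p$ is uniquely of the form $u=\sum_{n\le p}\hat U_nr_n$ with vectors $r_n$, and then $\|u'-Zu\|_M^2=\sum|r_n|^2$. Since $\hat U_0=-Z^{-1}$, the matrix $\Gamma$ is positive definite. The minimum norm solution of $\sum\hat U_n(0)r_n=u_0$ is $r_n=\hat U_n(0)^*\Gamma^{-1}u_0$, which gives \eqref{eq:Sp}.

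Let $v^*S_p(Z)=\sigma v^*$ with $v\ne0$. Put $x_n=\hat U_n(0)^*v$ and $y_n=\hat U_n(1)^*v=R_n(Z)^*x_n$. Then
\[
\sigma\sum_n|x_n|^2=\sum_ny_n^*x_n,\qquad |y_n|\le|x_n| .
\]
By the Cauchy--Schwarz inequality $|\sigma|\le1$, and equality forces $y_n=cx_n$ for all $n$ with a single constant $c$. From $n=0$ we get $c=1$. But $U_1(1)-U_1(0)=-Z^{-1}$, so $y_1\ne x_1$. Hence $|\sigma|<1$.

For the last claim we use von Neumann's theorem: a rational function bounded by one on $\Re z\le0$ satisfies $\|R(Z)\|_2\le1$ whenever $Z+Z^*\le0$ \cite[Sect.~IV.11]{HW}. For the Gauss nodes, $\pi_n$ is the shifted Legendre polynomial, so $R_n$ is the diagonal Pad\'e approximant of $e^z$, which has this bound \cite[Sect.~IV.5]{HW}. For the standard nodes,
\[
R_1(z)=\frac{1+(1-\mu)z}{1-\mu z},\qquad \mu:=\frac12+\frac1{2M},
\]
which has the bound because $\mu\ge1/2$.
\end{proof}

\subsection{The case of linear scalar ODEs}
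Let $\Sigma_\alpha=\{z\ne0:|\arg(-z)|\le\alpha\}$. A scheme is \emph{A($\alpha$)-stable} if $|S|\le1$ on $\Sigma_\alpha$, and \emph{A-stable} if this holds for $\alpha=\pi/2$. Until Section \ref{sec:mirror} we use the standard nodes.

The $\pi_n$ are then the discrete Chebyshev polynomials, which satisfy \cite{Gautschi}
\[
\pi_{n+1}=(s-\mu)\pi_n-\frac{n^2(1-n^2/M^2)}{4(4n^2-1)}\,\pi_{n-1}.
\]
Their zeros lie in $[1/M,1]$ and are symmetric about $\mu$. By induction,
\begin{equation}\label{eq:ends}
\pi_n(0)=\frac{(-1)^n}{\binom{2n}n}\prod_{j=1}^n\Big(1+\frac jM\Big),\quad
\pi_n(1)=\frac1{\binom{2n}n}\prod_{j=1}^n\Big(1-\frac jM\Big),\quad
\|\pi_n\|_M^2=\frac{|\pi_n(0)\pi_n(1)|}{2n+1}.
\end{equation}
For $n<M$ put $\rho_n=\prod_{j=1}^n\frac{M+j}{M-j}\ge1$. Then
\[
\hat\pi_n(0)^2=(2n+1)\rho_n,\qquad
\hat\pi_n(1)^2=\frac{2n+1}{\rho_n},\qquad
\hat\pi_n(0)\hat\pi_n(1)=(-1)^n(2n+1).
\]
Thus, for odd $p<M$, the kernel $K_p(s,t)=\sum_{n\le p}\hat\pi_n(s)\hat\pi_n(t)$ satisfies
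\begin{equation}\label{eq:K}
K_p(0,0)\ge(p+1)^2,\qquad K_p(1,0)=-(p+1).
\end{equation}

Fix $p\le M$. We call $z\in\C\cup\{\infty\}$ \emph{regular} if $\|q'-zq\|_M$ is a norm on $\{q\in\PP_p:q(0)=0\}$. For $z=\infty$ this expression is read as $\|q\|_M$. The regular points form an open set on which $S_p$ is continuous. If $p<M$, all points are regular. If $p=M$, then $0$ and $\infty$ are regular, and so is every $z$ with $U_M(0)\ne0$, where $S_M(z)=R_M(z)$.

Substituting $u=1+zv$ turns the problem into the minimization of $\|v'-zv-1\|_M$ with $v(0)=0$. Its solution at $z=0$ is $v=s$. Hence, near $z=0$,
\begin{equation}\label{eq:F}
S_p(z)=1+zF(z),\qquad F\text{ smooth in }(\Re z,\Im z),\qquad F(0)=1 .
\end{equation}
Let $\alpha_{p,M}$ be the supremum of the $\alpha<\pi/2$ such that every $z\in\Sigma_\alpha$ is regular and has $|S_p(z)|<1$.

\begin{proposition}\label{prop:scalar}
Let $p=2k+1\le M$.
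\begin{enumerate}
\item[(i)] If $k=0$, every $z\in\Sigma_{\pi/2}$ is regular and has $|S_1(z)|<1$.
\item[(ii)] We have $\alpha_{p,M}>0$, and $\alpha_{p,M}\to\pi/2$ as $M\to\infty$ with $p$ fixed.
\item[(iii)] If $k$ is odd, there is a regular $z$ with $\Re z<0$ and $|S_p(z)|>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $M\ge2$ apply Proposition \ref{prop:poly}. For $M=1$ we have $S_1=1/(1-z)$.

(ii) Let $x_i$ be the zeros of $\pi_n$, $n\ge1$. By their symmetry,
\[
(-1)^n\pi_n(-t)=\prod_i(t+x_i),\qquad \pi_n(1+t)=\prod_i(t+x_i-1/M).
\]
So $(-1)^{n-j}\pi_n^{(j)}(0)\ge\pi_n^{(j)}(1)\ge0$, and the first inequality is strict for $j=0$. For $z<0$ all terms of $U_n(0)$ therefore have the same sign, and $|U_n(1)|<|U_n(0)|$. By Proposition \ref{prop:poly}, or directly if $p=M$, every $z<0$ is regular and has $|S_p(z)|<1$.

At infinity, $S_M(\infty)=0$ because $1$ is a node. For $p<M$ we have $S_p(\infty)=K_p(1,0)/K_p(0,0)$, of modulus at most $1/(p+1)$. By \eqref{eq:F}, $|S_p|<1$ near the vertex of any $\Sigma_\alpha$ with $\alpha<\pi/2$. Compactness of the rest of the negative axis in $\C\cup\{\infty\}$ gives $\alpha_{p,M}>0$.

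The normal equations involve the nodes only through their moments up to order $2p$. As $M\to\infty$, these tend to the moments of a Gauss rule with $p+1$ nodes. So $S_p$ converges to its Gauss counterpart uniformly on $\C\cup\{\infty\}$, and $F$ converges uniformly near $0$. The limit of $S_p$ has modulus less than one on $\Sigma_{\pi/2}\cup\{\infty\}$, by Proposition \ref{prop:poly} and the bound at infinity. Hence any $\alpha<\pi/2$ is admissible for large $M$.

(iii) By variation of constants, $U_n(1)=e^zU_n(0)+\int_0^1e^{z(1-s)}\pi_n\,ds$. Also $U_n(0)=-n!\,z^{-n-1}(1+O(z))$ as $z\to0$. Hence
\[
R_n(z)=e^z-\frac{z^{n+1}}{n!}\Big(\int_0^1\pi_n\,ds+O(z)\Big).
\]
For $p<M$, formula \eqref{eq:Sp} expresses $S_p$ as a convex combination of $R_0,\dots,R_p$ in which $R_n$ has weight $O(|z|^{2(p-n)})$. Therefore, also for $p=M$,
\[
S_p(z)=e^z+cz^{p+1}+O(|z|^{p+2}),\qquad c=-\frac1{p!}\int_0^1\pi_p\,ds .
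\]
Since $\pi_p$ is odd about $\mu$, its integral over $[1/M,1]$ vanishes. It is negative on $[0,1/M)$, so $c>0$. For odd $k$ the number $p+1$ is divisible by $4$, so $|S_p(iy)|=1+cy^{p+1}+O(y^{p+2})>1$ for small $y>0$. The claim follows by continuity.
\end{proof}

\subsubsection{Stability of the standard scheme, uniformly in the stiffness}

\begin{theorem}\label{thm:main}
Consider the standard scheme with $p=2k+1\le M<N$. In each of the following cases there is $\eta>0$, depending on the draw but not on $z$, such that the conclusion holds for all $(\epsilon,\delta)$ in the range \eqref{eq:window}.
\begin{enumerate}
\item[(a)] Let $k=0$. Almost surely if $M\le30$, and with probability at least $1-e^{-N/9}$ otherwise, the scheme is A-stable. More precisely,
\[
|S(z)|<1\qquad\text{for all }z\ne0\text{ with }\Re z\le0 .
\]
\item[(b)] Let $k\ge1$ and $0\le\alpha<\alpha_{p,M}$. Almost surely, $|S(z)|<1$ for all $z\in\Sigma_\alpha$.
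\item[(c)] Let $k$ be odd. Almost surely, the scheme is not A-stable.
\end{enumerate}
\end{theorem}

\begin{remark}
For $M\ge3$ the condition $\delta\ge\epsilon^2/\eta$ in (a) is sharp up to the constant, since by (c) A-stability fails for $\epsilon^4/\eta\le\delta\le\eta\epsilon^2$. The exceptional event in (a) cannot be removed; see Section \ref{sec:ex2}.
\end{remark}

The main difficulty is the regime $|z|\to\infty$, in which the effective regularization passes through all later ranges \eqref{eq:window} and the transitions between them. We treat it first. Let $\cov$ and $\var$ denote the empirical covariance and variance over $j=1,\dots,N$, normalized by $1/N$. For $M>30$ put
\[
c_1=\frac35+\frac3{10M},\qquad
c_2=\frac34+\frac3{4M}-\frac{9(M^2+1)}{10M(M^2+2)},
\]
so that $3/5<c_1<c_2<3/4$, and consider the condition
\begin{equation}\label{eq:good}
\cov\big(\theta_j(\xi_j-c_1),\ \theta_j(\xi_j-c_2)\big)\ge0 .
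\end{equation}

\begin{lemma}\label{lem:prob}
For $N>M>30$, condition \eqref{eq:good} fails with probability at most $e^{-N/9}$.
\end{lemma}

\begin{proof}
Put $c=(c_1+c_2)/2$ and $X_j=\theta_j(\xi_j-c)$. As $\var\theta\le1/4$, the covariance in \eqref{eq:good} equals
\[
\var X-\tfrac14(c_2-c_1)^2\var\theta\ \ge\ \var X-(3/80)^2 .
\]
Let $\bar\xi$ be the mean of the $\xi_j$, and let $\sigma^2=\var\xi=(1-N^{-2})/12\ge0.28^2$. By the Cauchy--Schwarz inequality,
\[
\sqrt{\var X}\ge Y:=\frac{\cov(X,\xi)}\sigma=\sum_jv_j\theta_j,\qquad
v_j=\frac{(\xi_j-c)(\xi_j-\bar\xi)}{N\sigma}.
\]
Here $\mathbb EY=\sigma/2\ge0.14$ and $\sum v_j^2\le9/(16N)$. Since $\mathbb Ee^{t(\theta_j-1/2)}\le e^{t^2/24}$, Chernoff's bound gives
\[
\Pr(Y<3/80)\le\exp\big(-6\cdot0.1025^2\cdot16N/9\big)\le e^{-N/9}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stiff}
Let $2k+1\le M<N$ and let $\theta$ be generic. If $k=0$ and $M>30$, assume \eqref{eq:good}. Then every sequence with $\epsilon\to0$, $\delta\epsilon^{-2k}\to0$ and $|z|\to\infty$ has a subsequence along which $S(z)$ tends to a limit of modulus less than one.
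\end{lemma}

\begin{proof}
Take $u_0=1$. After division by $|z|^2$, the loss is
\[
\|u-u'/z\|_M^2+\tilde\delta|w|^2,\qquad \tilde\delta=\delta/|z|^2 .
\]
Let $m_0=\lfloor M/2\rfloor\ge k$. Pass to a subsequence along which $\epsilon^m\tilde\delta^{-1/2}$ has a limit $\gamma_m\in[0,\infty]$ for $0\le m\le m_0$. By assumption, $\gamma_k=\infty$.

\emph{Case 1: $\gamma_{m_0}=\infty$.} Note that $M\le2m_0+1\le N$. Consider the weights $W_{2m_0+1}a$, with $a_n=0$ for $n>M$. By \eqref{eq:W}, the equations $u(\zeta_i)=u'(\zeta_i)/z$ form a linear system for $a_1,\dots,a_M$ whose matrix tends to the nonsingular matrix $(\zeta_i^n)$. So some network has zero residual and weights of size $O(\epsilon^{-m_0})$. By comparison, the minimizer satisfies
\[
|w|=O(\epsilon^{-m_0}),\qquad \|u-u'/z\|_M^2=O(\tilde\delta\epsilon^{-2m_0})\to0 .
\]
By \eqref{eq:taylor}, its Taylor remainder beyond degree $M$ is bounded in $C^1$. Its Taylor coefficients of degrees $1,\dots,M$ then solve a system with bounded right-hand side and matrix tending to $(\zeta_i^n)$, so they are bounded too. Thus $u'(1)$ is bounded. Since $\zeta_M=1$, we get $S(z)=u(1)\to0$.

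\emph{Case 2: $\gamma_{m_0}<\infty$.} Choose $m$ with $k\le m<m_0$, $\gamma_m=\infty$ and $\gamma:=\gamma_{m+1}<\infty$. Put $r=2m+1<M$, and apply Proposition \ref{prop:flat} with $(m,\tilde\delta)$ in place of $(k,\delta)$. Let $\Lambda b$ be $\gamma Lb$ minus its $\|\cdot\|_M$-orthogonal projection onto $\PP_r$. The limit problem is to minimize the positive definite form
\[
\|q\|_M^2+\big(\|\Lambda b\|_M^2+|b|^2\big)
\quad\text{over }u=q+\Lambda b,\quad q\in\PP_r,\quad u(0)=1 .
\]
Let $(b_l)$ be a real orthonormal basis for the form in parentheses, and put
\[
H(s,t)=\sum_l(\Lambda b_l)(s)\,(\Lambda b_l)(t),\qquad K=K_r+H .
\]
The minimizer is $K(\cdot,0)/K(0,0)$, so $S(z)\to K(1,0)/K(0,0)$. We must show that both numbers $K(0,0)\pm K(1,0)$ are positive.

On the nodes, $\Lambda b$ agrees with a combination of the $\hat\pi_n$ with $r<n\le r+2$ and $n<M$. Since $1$ is a node,
\begin{equation}\label{eq:H}
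H(1,1)=\sup_{b\ne0}\frac{|(\Lambda b)(1)|^2}{\|\Lambda b\|_M^2+|b|^2}
\le\sum_{r<n\le r+2,\ n<M}\frac{2n+1}{\rho_n}\le4(r+2).
\end{equation}
As $H$ is positive semidefinite, $H(0,0)\pm H(1,0)\ge-H(1,1)/4$. Together with \eqref{eq:K} this gives
\[
K(0,0)-K(1,0)\ge r^2+2r>0,\qquad K(0,0)+K(1,0)\ge r^2-2 .
\]
This settles $r\ge3$, and in particular all $k\ge1$.

There remains $r=1$, where
\begin{equation}\label{eq:crit}
K(0,0)+K(1,0)=3\rho_1-1+H(0,0)+H(1,0).
\end{equation}
The $\rho_n$ decrease with $M$. If $M\le30$, then $3\rho_1-1\ge64/29>2.2$, whereas \eqref{eq:H} gives
\[
\tfrac14H(1,1)\le\tfrac14\Big(\frac5{1.22}+\frac7{1.49}\Big)<2.2 .
\]
So \eqref{eq:crit} is positive.

If $M>30$, we show that $H(0,0)+H(1,0)\ge0$. The vector $b$ ranges over $\sum b_j=0$, and $Lb=-\sum b_j\theta_j(s^3-2\xi_js^2)$. Since $\pi_3=s^3-3\mu s^2+\cdots$,
\begin{equation}\label{eq:psi}
\Lambda b=-\gamma\sum_jb_j\theta_j\psi_j,\qquad \psi_j=\pi_3+(3\mu-2\xi_j)\pi_2 .
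\end{equation}
Write $(\Lambda b)(s)=\varphi(s)^TBb$ with $\varphi=(\hat\pi_2,\hat\pi_3)^T$ and $B$ defined on $\{\sum b_j=0\}$. Let $\Omega=BB^T$, a positive semidefinite $2\times2$ matrix. Then
\[
H(s,t)=\varphi(s)^T\Omega(I+\Omega)^{-1}\varphi(t)
=\frac{\varphi(s)^T\Omega\varphi(t)+\det\Omega\;\varphi(s)^T\varphi(t)}{\det(I+\Omega)},
\]
and $\varphi(s)^T\Omega\varphi(t)=\gamma^2N\cov(\theta_j\psi_j(s),\theta_j\psi_j(t))$. From \eqref{eq:ends},
\[
\psi_j(0)=2\pi_2(0)(c_1-\xi_j),\qquad
\psi_j(0)+\psi_j(1)=2\big(\pi_2(0)+\pi_2(1)\big)(c_2-\xi_j),
\]
with $\pi_2(0),\pi_2(1)>0$. So \eqref{eq:good} gives $\varphi(0)^T\Omega(\varphi(0)+\varphi(1))\ge0$. Finally, $\varphi(0)^T(\varphi(0)+\varphi(1))=5\rho_2+7\rho_3-2>0$. Hence \eqref{eq:crit} is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a generic $\theta$. If $k=0$ and $M>30$, assume also \eqref{eq:good}. By Proposition \ref{prop:flat} and Lemma \ref{lem:prob}, these events have the stated probabilities. Part (c) follows from Proposition \ref{prop:scalar}(iii), because $S(z)\to S_p(z)$ at each finite regular point as $\eta\to0$.

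Suppose that (a) or (b) fails, and put $\alpha=\pi/2$ in case (a). Then there are $\eta_\nu\to0$, parameters satisfying \eqref{eq:window} with $\eta=\eta_\nu$, and points $z_\nu\in\Sigma_\alpha$ at which the corresponding stability functions satisfy $|S^{(\nu)}(z_\nu)|\ge1$. We may assume that $z_\nu\to z_*\in\C\cup\{\infty\}$.

Lemma \ref{lem:stiff} excludes $z_*=\infty$. If $z_*\in\Sigma_\alpha$, then $z_*$ is regular and $S^{(\nu)}(z_\nu)\to S_p(z_*)$ by Proposition \ref{prop:flat}. This limit has modulus less than one, by Proposition \ref{prop:scalar}(i) or by the definition of $\alpha_{p,M}$. Hence $z_*=0$.

Substitute $u=1+zv$ and use the coordinates of Proposition \ref{prop:flat} for $v$. The entries of the normal equations are polynomials of degree at most two in $z,\bar z$, with real coefficients that converge as $\nu\to\infty$. The limiting matrix is nonsingular at $z=0$. Therefore, on a fixed disc around $0$,
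\[
S^{(\nu)}(z)=1+zF_\nu(z),\qquad F_\nu(\bar z)=\overline{F_\nu(z)},\qquad F_\nu\to F\text{ in }C^1,
\]
with $F$ as in \eqref{eq:F}. Writing $z_\nu=x+iy$ and evaluating at this point,
\begin{equation}\label{eq:mod}
|S^{(\nu)}|^2-1=2x\Re F_\nu-2y\Im F_\nu+(x^2+y^2)|F_\nu|^2 .
\end{equation}
In case (b) this is $2x+o(|z_\nu|)$. It is eventually negative, since $x\le-|z_\nu|\cos\alpha$.

In case (a) we have $F(z)=(1-\mu\bar z)/\|1-zs\|_M^2$, so $\partial_y\Im F(0)=\mu$. As $\Im F_\nu$ vanishes on the real axis, $\Im F_\nu(z_\nu)=(\mu+o(1))y$. Thus \eqref{eq:mod} equals
\[
(2+o(1))\,x-(2\mu-1+o(1))\,y^2 .
\]
This is eventually negative, since $x\le0$, $z_\nu\ne0$ and $2\mu-1=1/M$. In both cases we have a contradiction.
\end{proof}

\begin{remark}
For $k=0$ the row $T_{[1]}(0)=(1,\dots,1)$ always has full rank. The assumptions on $\theta$ and the condition $N>M$ were then used only to exclude $z_*=\infty$. So on any bounded subset of $\Sigma_{\pi/2}$, with $\eta$ depending on that subset, the conclusion of (a) holds for every draw and all $M,N$. This already covers the regime of \eqref{eq:old}.
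\end{remark}

\subsubsection{Stability of the mirrored scheme for all hyperparameters}\label{sec:mirror}

\begin{theorem}\label{thm:mirror}
There is an absolute constant $C_0$ with the following property. Let $N\ge1$, $\epsilon>0$ and
\[
M\ge C_0\big(\epsilon+N^3\log2N\big).
\]
Then the mirrored scheme is A-stable for every $\theta\in[0,1]^N$ and every $\delta>0$. More precisely,
\begin{equation}\label{eq:contr}
|S(z)|^2\le1-\frac{|\Re z|}{(1+\sqrt\epsilon+|z|)^2+\delta}\qquad\text{for }\Re z\le0 .
\end{equation}
\end{theorem}

\begin{remark}
The bound does not involve $\theta$, so the neurons may be redrawn at every step. Letting $\delta\to0$ gives the same bound for weights computed with the Moore--Penrose pseudoinverse.
\end{remark}

The proof compares the trained network with a time-reversed one. Let $g$ minimize $\LL$ among the networks with $g(0)=0$ and $g(1)=1$. This class contains $\chi_N$, since $\xi_N=1$. Put
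\[
G=\LL(g)>0,\qquad Q=\sum_{i=1}^M\omega_i\,(|g|^2)'(\zeta_i).
\]

\begin{lemma}\label{lem:reflect}
For every $z\in\C$ we have $|S(z)|^2\le1+2Q\,\Re z/G$.
\end{lemma}

\begin{proof}
The function $\tilde g(s)=\overline{g(1-s)}$ is a network with $\tilde g(0)=1$ and $\tilde g(1)=0$. Its weights arise from those of $g$ by conjugation and by exchanging $j$ and $N+j$, so they have the same norm. The quadrature rule is symmetric, so $\|\tilde g'-z\tilde g\|_M=\|g'+\bar zg\|_M$. From the identity
\[
|g'+\bar zg|^2=|g'-zg|^2+2\Re z\,(|g|^2)'
\]
we obtain $\LL(\tilde g)=G+2Q\Re z$.

Let $u$ be the trained network with $u(0)=1$, and put $v=\tilde g-u$. Then $v(0)=0$ and $v(1)=-S(z)$. By optimality, $u$ is orthogonal to $v$ for the Hermitian form $\LL$. By homogeneity, $\LL(v)\ge G|v(1)|^2$. Hence
\[
G+2Q\Re z=\LL(u)+\LL(v)\ge G|S(z)|^2 .\qedhere
\]
\end{proof}

The lemma does not use the form of the kernels. With exact integration we would have $Q=1$, so it remains to control the quadrature error uniformly in $\theta$, $\delta$ and $z$. Since the neurons may be almost linearly dependent, we need an estimate that does not involve the weights.

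Let $V$ be the complex span of $1,\chi_1,\dots,\chi_{2N}$. Let
\[
E_r=\big\{\tfrac12+\tfrac14(\zeta+\zeta^{-1}):1\le|\zeta|\le r\big\}
\]
be the filled Bernstein ellipse of $[0,1]$, and let $\|\cdot\|_{E_r}$ be the maximum norm on it. The use of Wronskians in the next proof is borrowed from zero estimates for exponential polynomials \cite{VPT}.

\begin{lemma}\label{lem:bern}
There is an absolute constant $C_1$ such that $D=\exp\big(C_1(\epsilon+N^3\log2N)\big)$ satisfies
\[
\|v\|_{E_2}\le D\|v\|_\infty,\qquad \|v'\|_{E_2}\le D\|v\|_\infty
\]
for all $\theta\in[0,1]^N$ and all $v\in V$.
\end{lemma}

\begin{proof}
Choose a basis $v_1,\dots,v_n$ of $V$ among the functions $1$, $\chi_j(s)$, $\chi_j(1-s)$, so that $2\le n\le2N+1$. Each $v_m$ is an element of $\PP_1$ times $e^{q_m}$, where $q_m\in\PP_2$ and $|q_m'|\le7\epsilon$ on $|s-\frac12|\le3$. The Wronskians have the form
\[
\mathcal W_m=\mathcal W(v_1,\dots,v_m)=P_m\,e^{q_1+\dots+q_m},\qquad \mathcal W_0=1,
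\]
where $P_m$ is a nonzero polynomial of degree at most $m(m+1)/2$. Let $\mathcal Z$ be the list of zeros of $P_1\cdots P_n$, with multiplicity. It has at most $n^3$ entries.

Put $y_m=\mathcal W(v_1,\dots,v_{m-1},v)/\mathcal W_{m-1}$. Then $y_1=v$, $y_{n+1}=0$, and
\begin{equation}\label{eq:frob}
y_{m+1}=y_m'-\tau_my_m,\qquad
\tau_m=\frac{\mathcal W_m'}{\mathcal W_m}-\frac{\mathcal W_{m-1}'}{\mathcal W_{m-1}} .
\end{equation}
Indeed, both sides are monic differential operators of order $m$, applied to $v$, that annihilate $v_1,\dots,v_m$. On $|s-\frac12|\le3$ we have
\[
|\tau_m(s)|\le7\epsilon+\sum_{a\in\mathcal Z}|s-a|^{-1}.
\]

Let $\Delta=1/(8n^3)$. There are $t\in[-\frac14,\frac14]$ and $R\in[2,3]$ such that the line $\Im s=t$ and the circle $|s-\frac12|=R$ are at distance at least $\Delta$ from $\mathcal Z$. This is because the excluded values of $t$, and those of $R$, have measure at most $1/4$.

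Put $s_0=\frac12+it$. The disc $|s-s_0|\le\Delta/2$ lies in $E_2$, and on it $|\tau_m|\le7\epsilon+2n^3/\Delta$. Apply \eqref{eq:frob} and Cauchy's estimate on concentric discs whose radii decrease by $\Delta/(2n)$ at each stage. This gives
\[
\max_m|y_m(s_0)|\le(32n^6+7\epsilon)^n\|v\|_{E_2}\le e^{C(\epsilon+n\log n)}\|v\|_{E_2},
\]
where $C$ denotes absolute constants.

Now follow the line from $s_0$ to the circle, and then go once around the circle. This path has bounded length, and along it $\int|s-a|^{-1}|ds|\le C\log(1/\Delta)$ for each $a\in\mathcal Z$. By Gronwall's inequality for the system \eqref{eq:frob}, $\max_m|y_m|$ grows along the path by a factor of at most $e^{C(\epsilon+n^3\log n)}$. The circle encloses $E_4$, so the maximum principle yields
\[
\|v\|_{E_4}\le e^{C(\epsilon+n^3\log n)}\|v\|_{E_2}.
\]
Hadamard's three circles theorem in the variable $\zeta$ gives $\|v\|_{E_2}^2\le\|v\|_\infty\|v\|_{E_4}$. Hence $\|v\|_{E_4}\le e^{2C(\epsilon+n^3\log n)}\|v\|_\infty$. The bound for $v'$ on $E_2$ follows from Cauchy's estimate.
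\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mirror}]
Enlarge $C_1$ so that $D\ge N+1+\sqrt\epsilon$, and choose $C_0$ so that $4^M\ge(10D)^6$. By Bernstein's theorem \cite[Thm.~8.2]{Tref}, an entire function $\Phi$ is within $2^{1-m}\|\Phi\|_{E_2}$ of $\PP_m$ on $[0,1]$. Taking $m=2M-1$, we get
\begin{equation}\label{eq:quad}
\Big|\int_0^1\Phi\,ds-\sum_i\omega_i\Phi(\zeta_i)\Big|\le8\cdot4^{-M}\|\Phi\|_{E_2}.
\end{equation}

We first show that, for $\Re z\le0$ and $v\in V$ with $v(0)=0$,
\begin{equation}\label{eq:coerc}
(D+|z|)\|v\|_\infty\le60D^2\|v'-zv\|_M .
\end{equation}
Put $r=v'-zv$. Variation of constants gives $\|v\|_\infty\le\|r\|_\infty$, and Lemma \ref{lem:bern} gives $|z|\|v\|_\infty\le\|r\|_\infty+D\|v\|_\infty$. Hence
\[
(D+|z|)\|v\|_\infty\le3D\|r\|_\infty,\qquad
\|r\|_{E_2}\le D(1+|z|)\|v\|_\infty\le3D^2\|r\|_\infty .
\]
The distance from $[0,1]$ to the boundary of $E_2$ is $1/8$, so $\|r'\|_\infty\le24D^2\|r\|_\infty$. Thus $|r|\ge\|r\|_\infty/2$ on a subinterval of length $1/(48D^2)$. Applying \eqref{eq:quad} to $r(s)\overline{r(\bar s)}$, we find
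\[
\|r\|_M^2\ge\Big(\frac1{192D^2}-72D^44^{-M}\Big)\|r\|_\infty^2\ge\frac{\|r\|_\infty^2}{400D^2},
\]
which proves \eqref{eq:coerc}.

Let $\beta=1+\sqrt\epsilon+|z|\le D+|z|$. Since $\|\chi_N\|_\infty\le1$ and $\|\chi_N'\|_\infty\le1+\sqrt\epsilon$,
\[
G\le\LL(\chi_N)\le\beta^2+\delta .
\]
If $\delta\le\beta^2$, then $\|g'-zg\|_M\le\sqrt2\beta$, and \eqref{eq:coerc} gives $\|g\|_\infty\le85D^2$. If $\delta>\beta^2$, the weights of $g$ satisfy $|w|^2\le2$. All neurons are bounded by one on $[0,1]$, so again $\|g\|_\infty\le2\sqrt N\le85D^2$.

Finally, apply \eqref{eq:quad} to $\Phi=\big(g(s)\overline{g(\bar s)}\big)'$. Its integral is $1$, and $\|\Phi\|_{E_2}\le2D^2\|g\|_\infty^2$. Therefore
\[
|Q-1|\le16\cdot85^2D^64^{-M}\le\tfrac12 .
\]
Lemma \ref{lem:reflect} now gives \eqref{eq:contr}.
\end{proof}

\subsection{Order of convergence of PI-RPNNs}
We next show that the stable parameter choices include schemes of arbitrarily high order. The argument applies to nonlinear systems.

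\begin{theorem}\label{thm:order}
Let $f$ be continuous, and globally Lipschitz in $y$ uniformly in $t$. Let $p=2k+1\le\min(M,N)$, and suppose that the solution $y$ belongs to $C^{p+1}[t_0,T]$. Fix a generic $\theta$ and constants $a_U,\kappa>0$, and set
\[
\epsilon=a_Uh^2,\qquad \delta=\kappa\,\epsilon^{2k+2}.
\]
If a global minimizer of \eqref{eq:loss} is taken at each step, then both schemes have error $O(h^p)$, uniformly on $[t_0,T]$.
\end{theorem}

\begin{remark}
If $\kappa\ge1/\eta$, these parameters satisfy \eqref{eq:window} whenever $\kappa a_U^2h^4\le\eta$, a condition that does not involve $\lambda$. So one parameter choice gives both order $p$ and the stability in Theorem \ref{thm:main}. The mirrored scheme with $N\ge p$ and $M\ge\max\{p,C_0(a_U+N^3\log2N)\}$ has order $p$ and is A-stable for all $h\le1$.
\end{remark}

\begin{proof}
Consider one step. Put $Y(s)=y(t_{\ell-1}+hs)$ and $e=u_0-Y(0)$. Constants are independent of $h$ and $\ell$. The Taylor coefficients $a_n=h^ny^{(n)}(t_{\ell-1})/n!$ satisfy $\epsilon^{-\lfloor n/2\rfloor}|a_n|\le C$. By \eqref{eq:W}, the weights $W_pa$ are bounded, and the network with these weights equals $Y+e+O(h^{p+1})$ in $C^1$. Since $\sqrt\delta=O(h^{p+1})$, comparison with this network shows that a minimizer $u$ satisfies
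\[
\LL(u)^{1/2}\le C\sigma,\qquad \sigma:=h^{p+1}+h|e| .
\]
In particular, its weights satisfy $\epsilon^{k+1}|w|=\kappa^{-1/2}\sqrt\delta\,|w|\le C\sigma$. By \eqref{eq:taylor} and Taylor's theorem for $Y$,
\[
u-Y=e+q+O(\sigma)\quad\text{in }C^1,
\]
where $q$ is a polynomial of degree at most $p$ with $q(0)=0$. The bound on the residual and the Lipschitz condition give $\|q'\|_M\le C\sigma+Ch\|q\|_\infty$. Since $p\le M$, the expression $\|q'\|_M$ is a norm on such polynomials. So $\|q\|_\infty\le C\sigma$ for small $h$, and
\[
\|u-Y\|_\infty\le(1+Ch)|e|+Ch^{p+1}.
\]
The discrete Gronwall inequality completes the proof.
\end{proof}

\subsection{Linear stability analysis of systems of ODEs}
The loss \eqref{eq:loss} is invariant under unitary changes of coordinates. If $A$ is normal with eigenvalues $\lambda_i$, the problem therefore decouples, and
\[
\|S(hA)\|_2=\max_i|S(h\lambda_i)| .
\]
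So Theorems \ref{thm:main} and \ref{thm:mirror} carry over to normal systems, with hyperparameters independent of $A$ and of its dimension. A general similarity transformation changes the loss, so for non-normal matrices we use Proposition \ref{prop:poly} instead.

\begin{theorem}\label{thm:sys}
Let $\mathcal K$ be a compact set of invertible $d\times d$ matrices with $Z+Z^*\le0$. Let $p=2k+1$ satisfy $p\le N$ and $p<M$. Consider the standard scheme with $k=0$, or the mirrored scheme with any such $k$. Almost surely there is $\eta>0$ such that, throughout the range \eqref{eq:window}, $S(Z)$ has spectral radius less than one for all $Z\in\mathcal K$.
\end{theorem}

\begin{proof}
Fix a generic $\theta$. If the claim fails, there are $\eta_\nu\to0$, corresponding parameters, and $Z_\nu\to Z\in\mathcal K$ such that $S^{(\nu)}(Z_\nu)$ has spectral radius at least one. Since $p<M$, a polynomial $q$ of degree at most $p$ with $q(0)=0$ and $\|q'-Zq\|_M=0$ solves $q'=Zq$, and so vanishes. The limit problem in Proposition \ref{prop:flat} is thus positive definite, and $S^{(\nu)}(Z_\nu)\to S_p(Z)$. The spectral radius is continuous, so this contradicts Proposition \ref{prop:poly}.
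\end{proof}

\section{Examples}\label{sec:ex}
Both examples concern the standard scheme, with network sizes that appear in \cite{FBSY}.

\subsection{Example 1: loss of A-stability under weak regularization}
Let $M=3$ and $N=9$. By Theorem \ref{thm:main}(a), the scheme is almost surely A-stable for $\epsilon^2/\eta\le\delta\le\eta$. In the next range, $\epsilon^4/\eta\le\delta\le\eta\epsilon^2$, its stability function tends at finite regular points, as $\eta\to0$, to
\[
R_3(z)=\frac{54+18z+2z^2}{54-36z+11z^2-2z^3}.
\]
At $z=iy$, the squared modulus of the numerator minus that of the denominator is $27y^4-4y^6$. For instance, $|R_3(2i)|^2=853/809$. So weakly damped oscillations are amplified, although all real negative modes decay by Theorem \ref{thm:main}(b).

\subsection{Example 2: exceptional draws}\label{sec:ex2}
Let $M=50$ and $N=150$. Take $\theta_{102}=1$ and all other $\theta_j=0$. In \eqref{eq:psi} only $\psi=\psi_{102}=\pi_3+0.17\pi_2$ remains, and $H(s,t)\to\psi(s)\psi(t)/\|\psi\|_M^2$ as $\gamma\to\infty$. From \eqref{eq:ends},
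\[
\psi(0)=-0.0261664,\qquad \psi(1)=0.0708736,\qquad \|\psi\|_M^2<5.16\cdot10^{-4}.
\]
So the limit of \eqref{eq:crit} is less than $104/49-2.26<0$. By continuity, \eqref{eq:crit} is negative for some fixed $\gamma$ and all $\theta$ in a set of positive probability.

For such $\theta$, take $(\epsilon,\delta)$ in \eqref{eq:window} with $k=0$, and put $z=-\gamma\sqrt\delta/\epsilon$. As $\eta\to0$ we have $z\to-\infty$, while $\epsilon\tilde\delta^{-1/2}=\gamma$. The computation in Case 2 of Lemma \ref{lem:stiff} then shows that $S(z)<-1$ for all small $\eta$. Thus the exceptional event in Theorem \ref{thm:main}(a) can have positive probability, even if only real $z$ are considered.

\section{Conclusions}
We have extended the stability theorem of \cite{FBSY} from a pointwise limit on the negative real axis to A-stability at positive hyperparameters that do not depend on the stiffness. The size of $\delta$ relative to $\epsilon$ selects the order of the scheme, and A($\alpha$)-stability persists at every odd order. With mirrored neurons and Gauss points, A-stability holds for every draw and is compatible with arbitrarily high order.

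Some limitations remain. The threshold $\eta$ comes from a compactness argument and is not explicit. The number of nodes required in Theorem \ref{thm:mirror} is probably far from optimal. The error constant in Theorem \ref{thm:order} depends on the Lipschitz constant of $f$, and Theorem \ref{thm:sys} is uniform only on compact sets of matrices. All results assume exact arithmetic.

\end{document}
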